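# Computing capacity for rational analysts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model of quantitative information flow of Boreale and Corradi, in which an analyst pays one unit for each candidate tested and earns a reward $\alpha$ for finding the secret. The *capacity* of a channel is the largest increase in expected gain that an observation can bring, over all priors. Formulas were previously stated only for deterministic channels, and only for small or large $\alpha$. We give a closed formula for every deterministic channel and every $\alpha$. It corrects the published formula for large $\alpha$, and refutes the one conjectured for intermediate $\alpha$. For arbitrary finite channels, given as rational matrices, we determine how well capacity can be approximated. For every fixed $\varepsilon>0$, a factor $2+\varepsilon$ is achievable in polynomial time, while a factor $2-\varepsilon$ is NP-hard. Exact computation is polynomial when either the reward or the number of observables is bounded. A password checker and the Crowds protocol serve as examples.

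*Keywords:* Quantitative information flow, Capacity, Decision theory, Approximation algorithms

## 1. Introduction

Quantitative information flow (QIF) asks how much an observable $Y$ reveals about a secret $X$. Decision theory answers by comparing what an analyst can expect to gain with and without the observation. The difference, or *advantage*, depends on the prior distribution of the secret. A system designer seldom knows this distribution, and is therefore interested in the worst case over all priors, called *capacity*.

Boreale and Corradi [3] considered an analyst who tests a set of candidates, at unit cost each, and earns $\alpha$ if the set contains the secret. Their main result on capacity [3, Proposition 4] concerns deterministic channels with $N$ secrets and $K$ outputs. It gives one formula for $\alpha\le K$ and another for $\alpha\ge N$. For the range $K<\alpha<N$ they offered a conjecture, and the capacity of noisy channels was left undetermined.

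In this paper we treat all rewards and all finite channels. After recalling the model (Section 2), we show that capacity is always achieved by a prior of a simple shape. We use this to prove that capacity can be approximated in polynomial time within any fixed factor above 2, and within no fixed factor below 2 unless P = NP (Section 3). We then turn to exact results (Section 4). The main one is a closed formula for deterministic channels, valid for every reward. It shows that both the formula of [3] for $\alpha\ge N$ and the conjecture can fail, and says exactly when they hold. For a password checker, the true capacity can exceed the published value by a factor of about $N/8$. We work out this example and the Crowds protocol (Section 5), and end with a discussion of related work (Section 6). The longer proofs are in Appendix A.

## 2. Setup

Let $\mathcal X$ and $\mathcal Y$ be finite nonempty sets of secrets and observables, and let $N=|\mathcal X|$. A *channel* is a stochastic matrix with rows $W_x(y)=p(y|x)$. A prior $p$ on $\mathcal X$ induces the output distribution $q=\sum_x p(x)W_x$. We write $t_+=\max\{t,0\}$ and $\|v\|=\frac12\sum_y|v(y)|$, so that $\|W_x-q\|$ is a total variation distance.

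An action is a set $w\subseteq\mathcal X$. Its gain when the secret is $x$ is $\alpha 1_{x\in w}-|w|$, so its expected gain is $\sum_{x\in w}(\alpha p(x)-1)$. The maximal expected gain, the advantage and the capacity are

$$G(p)=\sum_x(\alpha p(x)-1)_+,\qquad A(p)=\sum_{y:\,q(y)>0}q(y)\,G(p(\cdot|y))-G(p),\qquad C=\sup_pA(p).$$

If $\alpha\le1$, all three vanish. We assume $\alpha>1$ from now on.

Put $u_x=\alpha p(x)$. Then $A(p)=\sum_xA_x(p)$, where

$$A_x(p)=\sum_y\big(u_xW_x(y)-q(y)\big)_+-(u_x-1)_+ . \tag{1}$$

Since $(s-t)_+=s-\min\{s,t\}$, we also have

$$A_x(p)=\min\{u_x,1\}-\sum_y\min\{u_xW_x(y),q(y)\}. \tag{2}$$

**Lemma 1.** *We have $0\le A_x(p)\le\min\{u_x,1\}\,\|W_x-q\|$. The upper bound is attained if $u_x\in\{0,1\}$.*

**Proof.** The sum in (2) is at most $\min\{u_x,1\}$. It is at least
$$\min\{u_x,1\}\sum_y\min\{W_x(y),q(y)\}=\min\{u_x,1\}\,(1-\|W_x-q\|),$$
with equality if $u_x\in\{0,1\}$. □

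In computational statements, the input consists of $\alpha$ and the full channel matrix, all numbers being rationals written in binary. To *approximate capacity within a factor $c$* is to output a number $L$ with $L\le C\le cL$.

## 3. General results on capacity

For $S\subseteq\mathcal X$ with $|S|\le\alpha$, and $z\in\mathcal X$, define the prior

$$p_{S,z}(x)=\frac1\alpha\,1_{x\in S}+\Big(1-\frac{|S|}{\alpha}\Big)1_{x=z}.$$

It gives each element of $S$ the break-even probability $1/\alpha$, and adds the remaining mass to $z$. We allow $z\in S$. The next lemma adapts the corner-point argument used in [4] for one-try attacks.

**Lemma 2.** *For every channel, capacity is achieved by some $p_{S,z}$ with $z\notin S$ and $|S|<\alpha$.*

**Proof.** For $T\subseteq\mathcal X$, consider the polytope of priors with $p(x)\ge1/\alpha$ on $T$ and $p(x)\le1/\alpha$ outside $T$. These polytopes cover all priors. On each of them $G$ is affine, so $A$ is convex by (1). Hence capacity is achieved at a vertex of one of them.

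At a vertex, at most one coordinate lies outside $\{0,1/\alpha\}$, because two such coordinates could exchange a little mass in either direction. Let $z$ be this coordinate if it exists, and any point of the support otherwise. Let $S$ be the rest of the support. □

There are at most $N^{\lceil\alpha\rceil}$ such priors, so capacity is computable in polynomial time for bounded $\alpha$. For large rewards enumeration is no longer feasible, but a good prior can still be found efficiently.

**Theorem 1 (Approximation).** *There is a deterministic polynomial-time algorithm which, given a channel and $\alpha\ge3$, outputs a prior $\hat p$ such that*
$$A(\hat p)\le C\le\Big(2+\frac{28}{\alpha}\Big)A(\hat p).$$
*Consequently, for every fixed $\varepsilon>0$, capacity can be approximated within a factor $2+\varepsilon$ in polynomial time, for all channels and all rewards.*

The constant 2 cannot be lowered unless P = NP.

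**Theorem 2 (Hardness).** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate capacity within a factor $2-\varepsilon$. This holds even if $\alpha\le N$ is an integer and all entries of the channel matrix are within a factor $1+\varepsilon$ of one another.*

Both proofs are in Appendix A.

**Remark 1 (Geometric meaning).** By Lemma 1, if $z\notin S$ then $A(p_{S,z})$ is the sum of the distances from the rows in $S$ to the mean row $q$, plus one term for $z$. The algorithm bounds this by a weighted sum of pairwise distances, which can be nearly maximized by local search. It then recovers about half of that sum, either by keeping only the rows farthest from $z$ or by moving the mass of $z$ into $S$. The hardness proof exploits the position of the mean. It is hard to tell whether many rows can be chosen whose deviations from the uniform distribution add up rather than cancel.

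## 4. Special cases

We now consider two classes of channels for which capacity can be determined exactly.

### 4.1. Capacity of deterministic channels

Suppose the channel is given by a function $f:\mathcal X\to\mathcal Y$. Let $c_1,\dots,c_K$ be its nonempty inverse images, or *classes*, with sizes $s_1\ge\dots\ge s_K$. If $K=1$ then $C=0$, so assume $K\ge2$.

Number the elements of each class $c_i$ from $1$ to $s_i$, and call this number the *level* of the element. List all secrets as $x_1,\dots,x_N$ by increasing level, breaking ties by increasing class index. Let $\ell_m$ be the level of $x_m$, and let $T_m=\{x_1,\dots,x_m\}$. Thus $T_m$ is spread over the classes as evenly as their sizes permit. Define

$$Q(m)=\sum_{i=1}^K|T_m\cap c_i|^2=\sum_{k=1}^m(2\ell_k-1),\qquad b(m)=|T_m\cap c_K|=\min\{s_K,\lfloor m/K\rfloor\},$$

$$\Phi(m)=m-\frac{Q(m)}\alpha-b(m)\Big(1-\frac m\alpha\Big),$$

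$$h=\Big\lfloor\frac{\alpha+s_K+1}2\Big\rfloor,\qquad m^*=\min\Big\{\lfloor\alpha\rfloor,\ \sum_{i=1}^K\min\{s_i,h\}\Big\}.$$

**Theorem 3.** *Consider a deterministic channel with $K\ge2$ classes, and a real reward $\alpha>1$.*

1. *If $\alpha$ is an integer or $\alpha\ge N$, then $C=\Phi(m^*)$.*
2. *Otherwise $C=\max\{\Phi(m^*),\Psi\}$, where*
$$\Psi=\alpha-\frac{Q(\lceil\alpha\rceil)-(\lceil\alpha\rceil-\alpha)\,\ell_{\lceil\alpha\rceil}}{\alpha}.$$

*When $C=\Phi(m^*)$, it is achieved by $p_{T_{m^*},\,x_K}$. When $C=\Psi$, it is achieved by $p_{T_{\lfloor\alpha\rfloor},\,x_{\lceil\alpha\rceil}}$. Moreover, $\Phi(m)<\Phi(m^*)$ whenever $m^*<m\le\min\{\alpha,N\}$.*

The proof is in Appendix A. For $\alpha\le K$ the theorem gives $C=\alpha-1$, in agreement with [3, Proposition 4(1)]. The value stated in [3, Proposition 4(2)] for $\alpha\ge N$ is $\Phi(N)$. The value conjectured there for integer $\alpha$ between $K$ and $N$ is $\Phi(\alpha)=\alpha-Q(\alpha)/\alpha$. By the last assertion of the theorem, these values are correct exactly when $m^*=N$ and $m^*=\alpha$, respectively. This gives the following.

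**Corollary 1.** *Under the assumptions of Theorem 3:*

- *For $\alpha\ge N$, we have $C=\Phi(N)$ if and only if $2s_1\le\alpha+s_K+1$.*
- *For integer $\alpha\le N$, we have $C=\alpha-Q(\alpha)/\alpha$ if and only if $\sum_i\min\{s_i,h\}\ge\alpha$.*

*When the condition fails, capacity is strictly larger than the stated value.*

**Remark 2 (A counterexample).** Take classes of sizes 4 and 1, and $\alpha=N=5$. The formula of [3] gives $8/5$. Now give probability $1/5$ to three elements of the large class, and $2/5$ to the singleton. The prior gain is $1$, and the expected posterior gain is $\frac35\cdot2+\frac25\cdot4=\frac{14}5$. So the advantage is $9/5$. With class sizes 5 and 1, and $\alpha=5$, the same prior refutes the conjecture, which again predicts $8/5$.

The fifth step of the proof in [3] moves mass $1/\alpha$ to an unused secret and asserts that advantage does not decrease. It can decrease when that secret lies in a very large class.

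The bound in [3, Corollary 6] was derived from the incorrect formula. It is nevertheless true, and extends to all rewards and to noisy channels.

**Corollary 2.** *For any channel with $K\ge2$ observables, $C\le n\big(1-\frac n{\alpha K}\big)$, where $n=\min\{\alpha,N\}$.*

**Proof.** For a fixed prior, (1) shows that advantage is convex in the channel matrix. Every channel is a convex combination of deterministic ones, so we may assume the channel is given by a function $f$. Let $e_y=\sum_{x\in f^{-1}(y)}\min\{u_x,1\}$ and $e=\sum_ye_y$. Then $e_y\le\alpha q(y)$ and $e\le n$. By Lemma 1 and the Cauchy–Schwarz inequality,
$$A(p)\le\sum_ye_y(1-q(y))\le e-\frac1\alpha\sum_ye_y^2\le e-\frac{e^2}{\alpha K}.$$
The last expression is increasing in $e$ on $[0,\alpha]$. □

### 4.2. Channels with few observables

The hardness in Theorem 2 requires a growing number of observables. The proof of the next result is in Appendix A.

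**Proposition 1.** *For any channel and reward, capacity and a prior achieving it can be computed in time $(N+1)^{O(|\mathcal Y|)}$ times a polynomial in the input length.*

## 5. Applications

### 5.1. A password checker

A checker reveals whether the secret equals one fixed string. Its classes have sizes $N-1$ and $1$. Let $N\ge3$ and $\alpha=N$, so that the reward just pays for an exhaustive search. Then $h=\lfloor N/2\rfloor+1$ and $m^*=h+1$, and Theorem 3 gives

$$C=\frac{h(N+1-h)}N=\frac1N\Big\lfloor\frac{(N+1)^2}4\Big\rfloor .$$

A single check can thus be worth about a quarter of the value of the secret. The formula of [3] gives $2(N-1)/N$, which is less than the cost of two guesses. The worst prior gives the fixed string probability about $1/2$, as might happen with a default password, and spreads the rest over about half of the other strings.

### 5.2. The Crowds protocol

In the model of Crowds [8] used in [3], $\mathcal X=\mathcal Y$ is the set of honest users. The matrix has $\beta$ on the diagonal and $\gamma<\beta$ elsewhere. Put $\Delta=\beta-\gamma$ and $n=\min\{\alpha,N\}$, and assume that $\alpha$ is an integer or $\alpha\ge N$.

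For a prior as in Lemma 2, we then have $m=|S|\le n-1$ and $u_z=\alpha-m\ge1$. Since $q(y)=\gamma+\Delta p(y)$, each element of $S$ contributes $\Delta(1-1/\alpha)$ to the advantage. By (2), $z$ contributes
$$\sum_y\big(q(y)-u_zW_z(y)\big)_+=m\Big(\frac\Delta\alpha-(\alpha-m-1)\gamma\Big)_+ .$$
The total is nondecreasing in $m$. Taking $m=n-1$, we obtain
$$C=(n-1)\Big(\Delta-\min\Big\{\frac\Delta\alpha,\ (\alpha-n)\gamma\Big\}\Big).$$
In particular, $C=(\alpha-1)(\beta-\gamma)$ for integer $\alpha\le N$.

## 6. Conclusion and related work

We have determined the capacity of all deterministic channels in the model of [3]. For general channels we have shown that 2 is the threshold for polynomial-time approximation, unless P = NP. Our results do not decide whether a factor of exactly 2 is achievable in polynomial time.

Maximizing additive leakage over priors has been studied for other gain functions. For one-try attacks, Braun, Chatzikokolakis and Palamidessi [4] reduced the problem to a finite set of corner points, and Lemma 2 follows their idea. Alvim et al. [1] developed the general theory of additive capacities, and proved NP-completeness of the threshold problem for the one-try gain function. That result concerns exact computation for a different gain function, and does not give Theorem 2. The Bayes security measure of Chatzikokolakis et al. [7] is determined by the largest total variation distance between two rows. By Lemmas 1 and 2, that distance is the capacity for $\alpha=2$. Berker et al. [2] prove hardness results for the value of perfect information in a given extensive-form decision problem. In our setting advantage is easy to evaluate, and the difficulty lies in choosing the prior.

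Our algorithm builds on work on diversity maximization. Cevallos, Eisenbrand and Zenklusen [5] showed that local search nearly maximizes a sum of pairwise distances of negative type, even with an added linear term. Lemma A2 is their exchange argument, in the form we need. The part specific to capacity is the passage from that objective back to a prior, with a loss of essentially a factor 2. The hardness proof starts from Chan's theorem on constraint satisfaction [6], and uses the standard replacement of constraints by conjunctions, as in Trevisan [9].

## Appendix A. Proofs

### A.1. The approximation algorithm

Write $d(x,x')=\|W_x-W_{x'}\|$ and $d(S,T)=\sum_{x\in S}\sum_{x'\in T}d(x,x')$, identifying points with singletons. For $z\notin S$ and $|S|\le\alpha$, let

$$B(S,z)=\frac{d(S,S)}\alpha+\Big(1-\frac{|S|}\alpha\Big)d(S,z).$$

Let $\rho$ be the maximum of $d(S,z)$ over all such pairs. It can be computed by sorting the distances from each $z$. If $\rho=0$, all rows coincide and $C=0$, so we assume $\rho>0$.

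**Lemma A1.** *Let $z\notin S$, $1\le m=|S|\le\alpha$ and $t=m/\alpha$. Then*

$$(1-t)\,d(S,z)\le A(p_{S,z})\le B(S,z)+\frac\rho\alpha, \tag{A.1}$$

$$\max_{v\in S}A(p_{S,v})\ge\frac{2-t}{2m}\,d(S,S). \tag{A.2}$$

**Proof.** Under $p_{S,z}$ we have $q=\frac1\alpha\sum_{x\in S}W_x+(1-t)W_z$. Hence $\|W_z-q\|\le d(S,z)/\alpha$. For $x\in S$, the triangle inequality gives
$$d(x,z)-\frac{d(S,z)}\alpha\le\|W_x-q\|\le\frac{d(S,x)}\alpha+(1-t)\,d(x,z).$$
By Lemma 1, $A_x=\|W_x-q\|$ on $S$, $0\le A_z\le\rho/\alpha$, and all other terms vanish. Summing gives (A.1).

For $v\in S$, let $q_v$ be the output distribution under $p_{S,v}$. For distinct $x,v\in S$ we have $q_x-q_v=(1-t)(W_x-W_v)$, and therefore
$$(W_x-q_v)-(W_v-q_x)=(2-t)(W_x-W_v).$$
By Lemma 1 and the triangle inequality, $A_x(p_{S,v})+A_v(p_{S,x})\ge(2-t)\,d(x,v)$. Sum over unordered pairs. The omitted terms $A_v(p_{S,v})$ are nonnegative, so $\sum_{v\in S}A(p_{S,v})\ge(2-t)\,d(S,S)/2$. This gives (A.2). □

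A *swap* replaces one element of $S$ by an element outside $S\cup\{z\}$. Call a set $S$ of size $m$ *stable for $z$* if no swap increases $B(S,z)$ by more than $\rho/(m\alpha)$.

**Lemma A2.** *Let $S,S^*\subseteq\mathcal X\setminus\{z\}$ both have size $m$, where $1\le m\le\alpha$. If $S$ is stable for $z$, then $B(S^*,z)\le B(S,z)+5\rho/\alpha$.*

**Proof.** Let $k_y(\tau)$ and $k^*_y(\tau)$ count the elements $x$ of $S$ and of $S^*$, respectively, with $W_x(y)>\tau$. For $a,b\in[0,1]$ we have $|a-b|=\int_0^1|1_{a>\tau}-1_{b>\tau}|\,d\tau$. Counting the pairs separated by each threshold gives
$$2d(S,S^*)-d(S,S)-d(S^*,S^*)=\sum_y\int_0^1\big(k_y(\tau)-k_y^*(\tau)\big)^2d\tau\ge0. \tag{A.3}$$

Put $t=m/\alpha$, and take a bijection $\pi:S\to S^*$ that is the identity on $S\cap S^*$. Replacing $x$ by $\pi(x)$ changes $B(S,z)$ by
$$\frac2\alpha\big(d(S,\pi(x))-d(S,x)-d(x,\pi(x))\big)+(1-t)\big(d(\pi(x),z)-d(x,z)\big).$$
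This is at most $\rho/(m\alpha)$ for every $x\in S$. Also $\sum_xd(x,\pi(x))\le d(S,z)+d(S^*,z)\le2\rho$. Summing over $x\in S$, we get
$$\frac2\alpha\big(d(S,S^*)-d(S,S)\big)+(1-t)\big(d(S^*,z)-d(S,z)\big)\le\frac{5\rho}\alpha .$$
By (A.3), the left-hand side is at least $B(S^*,z)-B(S,z)$. □

**Proof of Theorem 1.** For each $z\in\mathcal X$ and each integer $1\le m\le\min\{\alpha,N-1\}$, the algorithm does the following.

1. Let $S_0$ consist of the $m$ elements of $\mathcal X\setminus\{z\}$ farthest from $z$. Record $p_{S_0,z}$.
2. Starting from $S_0$, perform swaps that increase $B(\cdot,z)$ by more than $\rho/(m\alpha)$, until a stable set $S$ is reached. Record $p_{S,v}$ for every $v\in S$.

It outputs a recorded prior $\hat p$ of largest advantage. Put $L=A(\hat p)$ and $L'=L/(1-\alpha^{-2})$.

*Running time.* Every set $S$ met in step 2 satisfies $d(S,z)\le d(S_0,z)$ and $d(S,S)\le2m\,d(S,z)\le2m\rho$. Hence $B(S,z)-B(S_0,z)\le2m\rho/\alpha$, and there are at most $2m^2$ swaps. All numbers involved have polynomial length.

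*Distances to $z$.* Take any $S\not\ni z$ of size $1\le m\le\alpha$, and put $t=m/\alpha$. For $1\le k\le m$, the $k$ elements farthest from $z$ have total distance at least $\frac km d(S,z)$ from it. By step 1 and (A.1),
$$L\ge\Big(1-\frac k\alpha\Big)\frac km\,d(S,z).$$
If $t\le1/2$, choose $k=m$. If $t>1/2$, choose an integer $k$ nearest to $\alpha/2$. In that case $k\le m$ and $k(1-k/\alpha)\ge\frac\alpha4(1-\alpha^{-2})$. We obtain
$$(1-t)\,d(S,z)\le L\quad\text{if }t\le\tfrac12,\qquad\quad d(S,z)\le4tL'\quad\text{if }t>\tfrac12. \tag{A.4}$$
In particular, $\rho\le4L'$.

*The stable sets.* Let $S$ be a stable set produced in step 2. By (A.2), $d(S,S)/\alpha\le2tL/(2-t)$. If $t\le1/2$, then (A.4) gives $B(S,z)\le\frac23L+L$. If $t>1/2$, it gives
$$B(S,z)\le\Big(\frac{2t}{2-t}+4t(1-t)\Big)L'=\Big(2-\frac{4(1-t)^3}{2-t}\Big)L'.$$
In both cases $B(S,z)\le2L'$.

*Conclusion.* Let $p_{S^*,z}$ achieve capacity, as in Lemma 2. If $S^*$ is empty, then $C=0$. Otherwise let $S$ be the stable set found for $z$ and $m=|S^*|$. By (A.1) and Lemma A2,
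$$C\le B(S,z)+\frac{6\rho}\alpha\le\frac{2+24/\alpha}{1-\alpha^{-2}}\,L\le\Big(2+\frac{28}\alpha\Big)L.$$
The last inequality holds because $4\alpha^2\ge2\alpha+28$ for $\alpha\ge3$.

For the second assertion, run this algorithm if $\alpha\ge\max\{3,28/\varepsilon\}$, and enumerate the priors of Lemma 2 otherwise. □

### A.2. Hardness of approximation

We use Chan's main theorem, applied to the Hadamard predicate.

**Theorem A1 (Chan [6]).** *Fix $k=2^r-1\ge3$ and $\eta>0$. Given a list of $n$ constraints (repetitions allowed), each on at most $k$ Boolean variables, it is NP-hard to distinguish the following cases.*

- *YES: some assignment satisfies at least $(1-\eta)n$ constraints.*
- *NO: every assignment satisfies at most $((k+1)2^{-k}+\eta)n$ constraints.*

We first turn this into a statement about cancellation in sums of vectors. Write $|v|_1=\sum_e|v(e)|$.

**Lemma A3.** *Fix an integer $M\ge2$ and put $\delta=1/M$. Consider inputs consisting of rational vectors $(v_j)_{j\in J}$ in $\mathbb R^V$, with $|v_j|_1=1$ and all entries in $[-\delta,\delta]$, and an integer $1\le g\le|J|$. It is NP-hard to distinguish the following cases.*

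- *YES: some $J_0\subseteq J$ of size $g$ has $|\sum_{j\in J_0}v_j|_1=g$.*
- *NO: every $J'\subseteq J$ has $|\sum_{j\in J'}v_j|_1\le\delta|J'|+\delta g$.*

**Proof.** Let $\kappa=(1+\delta)^{(1+\delta)/2}(1-\delta)^{(1-\delta)/2}$. Strict convexity of $t\log t$ gives $\kappa>1$. Choose $k=2^r-1\ge M$ so large that $(k+2)\kappa^{-k}\le\delta/2$. Take an instance from Theorem A1 with $\eta=2^{-k}$, and put $g=\lceil n/2\rceil$.

Replace each constraint by one conjunction of literals for each satisfying assignment of its variables. Pad every conjunction with fresh variables until it involves exactly $k$ distinct variables. Conjunctions from the same constraint are mutually exclusive, and the fresh variables can all be set to true. So the maximum number of simultaneously satisfiable conjunctions equals that of the original constraints.

Let $J$ index the conjunctions and $V$ the variables. We may assume $|J|\ge g$, since otherwise the instance is evidently not a YES instance. Give $v_j$ the entry $1/k$ at each positive literal of conjunction $j$, the entry $-1/k$ at each negative literal, and $0$ elsewhere.

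In the YES case, some $g$ conjunctions hold simultaneously. Their vectors never have opposite signs in a coordinate, so their sum has norm $g$.

In the NO case, fix an assignment $\sigma\in\{\pm1\}^V$, where $+1$ means true. Let $H$ be the number of $j$ with $\langle\sigma,v_j\rangle>\delta$. In each of these conjunctions, $\sigma$ makes more than $(1+\delta)k/2$ literals true. Draw a random assignment that agrees with $\sigma$ on each variable independently, with probability $(1+\delta)/2$. It satisfies each of the $H$ conjunctions with probability at least $2^{-k}\kappa^k$. Taking expectations,
$$H\,2^{-k}\kappa^k\le(k+2)\,2^{-k}n,$$
so $H\le\delta n/2\le\delta g$. Since always $\langle\sigma,v_j\rangle\le1$, we get $\langle\sigma,\sum_{j\in J'}v_j\rangle\le\delta|J'|+\delta g$. Maximizing over $\sigma$ gives the claim. □

**Proof of Theorem 2.** Take an instance from Lemma A3. Let $\mathcal X=J\times\{1,\dots,M\}$ and $I=V\times\{1,\dots,M\}$, and view $\mathbb R^I$ as $M$ blocks. For $x=(j,i)$, let $v_x\in\mathbb R^I$ equal $v_j$ in block $i$ and zero elsewhere. Define
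$$\mathcal Y=I\times\{\pm1\},\qquad\lambda=\frac1{2|I|},\qquad W_x(e,s)=\lambda\big(1+s\,v_x(e)\big),\qquad\alpha=gM.$$
This is a channel of polynomial size, and $\alpha\le N$ is an integer. For any prior $p$, with $\bar v=\sum_xp(x)v_x$, we have
$$\|W_x-q\|=\lambda\,|v_x-\bar v|_1.$$

In the YES case, take the uniform prior on the $\alpha$ secrets in $J_0\times\{1,\dots,M\}$. Every block of $\bar v$ has norm $g/\alpha=\delta$. Each $v_x$ has norm 1 and lies in a single block, so
$$|v_x-\bar v|_1\ge(1-\delta)+(M-1)\delta=2-2\delta.$$
By Lemma 1, $C\ge\lambda\alpha(2-2\delta)$.

In the NO case, let $p_{S,z}$ achieve capacity, as in Lemma 2, and put $t=|S|/\alpha$. Applying the NO condition in each block gives $|\sum_{x\in S}v_x|_1\le\delta|S|+\delta gM\le2\delta\alpha$. Hence $|\bar v|_1\le2\delta+1-t$. Also $|v_z-\bar v|_1\le2$. By Lemma 1,
$$C\le\lambda\big(\alpha t(2-t+2\delta)+2\big)\le\lambda\alpha(1+4\delta),$$
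where we used $t(2-t)\le1$ and $\delta\alpha=g\ge1$.

Choose $M$ so large that $(2-2\delta)/(1+4\delta)>2-\varepsilon$ and $(1+\delta)/(1-\delta)\le1+\varepsilon$. Then an approximation within a factor $2-\varepsilon$ separates the two cases, and the matrix entries are as required. □

### A.3. Deterministic channels

A *count vector* is an integer vector $n=(n_1,\dots,n_K)$ with $0\le n_i\le s_i$. A *balancing step* moves one unit from $n_i$ to $n_k$, where $n_i\ge n_k+2$ and $n_k<s_k$.

**Lemma A4.** *A balancing step lowers $\sum_in_i^2$ by at least 2, and changes each of $\min_in_i$ and $\max_in_i$ by at most 1. Starting from a count vector of total $m\ge1$, repeated balancing ends at a vector with $\sum_in_i^2=Q(m)$, $\min_in_i=b(m)$ and $\max_in_i=\ell_m$.*

**Proof.** A step lowers the sum of squares by $2(n_i-n_k-1)\ge2$, and changes no entry by more than 1. In particular, the process ends.

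If every class is full at the end, the vector is that of $T_N$. Otherwise let $\nu$ be the least $n_k$ with $n_k<s_k$. As no step is possible, $\min\{s_i,\nu\}\le n_i\le\min\{s_i,\nu+1\}$ for all $i$. So $n$ counts all elements of level at most $\nu$ and some of level $\nu+1$. It is therefore a rearrangement of the count vector of $T_m$. □

**Proof of Theorem 3.** Put $a=\lfloor\alpha\rfloor$ and $q_i=p(c_i)$. By (2), for $x\in c_i$,
$$A_x(p)=\begin{cases}1-q_i&\text{if }u_x\ge1,\\ (u_x-q_i)_+&\text{if }u_x\le1.\end{cases} \tag{A.5}$$

*1. Lower bounds.* Let $m\le\min\{a,N\}$. Under $p_{T_m,x_K}$, the elements of $T_m$ contribute $\sum_i|T_m\cap c_i|(1-q_i)=\Phi(m)$. All other terms are nonnegative, so the advantage is at least $\Phi(m)$.

Suppose now that $\alpha<N$ is not an integer. Consider $p_{S,z}$ with $|S|=a$ and $z\in c_j\setminus S$, and let $n$ be the count vector of $S\cup\{z\}$. All $u_x$ are at most 1, so (A.5) gives
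$$A(p_{S,z})\ge\alpha-\sum_in_iq_i=\alpha-\frac{\sum_in_i^2-(a+1-\alpha)\,n_j}\alpha, \tag{A.6}$$
with equality if $A_z>0$. For $S=T_a$ and $z=x_{a+1}$, the right-hand side is $\Psi$.

*2. Reduction to count vectors.* For a count vector $n$ of total $m\le a$, let
$$F_j(n)=m-\frac1\alpha\sum_in_i^2-n_j\Big(1-\frac m\alpha\Big)=\frac1\alpha\sum_{i\ne j}n_i(\alpha+n_j-n_i). \tag{A.7}$$
Put $F(n)=\max_jF_j(n)$. The maximum is attained at any $j$ minimizing $n_j$.

Let $p_{S,z}$ achieve capacity, as in Lemma 2, with $z\in c_j$. By (A.5), there are three cases.

- If $u_z\ge1$, then $|S|+1\le a$, and $C=F_j(n)$ for the count vector $n$ of $S\cup\{z\}$.
- If $u_z<1$ and $A_z=0$, then $C=F_j(n)$ for the count vector $n$ of $S$.
- If $u_z<1$ and $A_z>0$, then $\alpha$ is not an integer, $|S|=a$ and $\alpha<N$. Equality holds in (A.6). Replacing $n_j$ by $\max_in_i$ can only increase its right-hand side. Since $a+1-\alpha<1$, each balancing step increases the resulting expression. Lemma A4 gives $C\le\Psi$.

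It remains to prove that $F(n)\le\Phi(m^*)$ for every count vector of total at most $a$.

*3. The shape of a maximizer.* Among the maximizers of $F$, choose one, $n$, of largest total $m$.

If $m=a$, then $\alpha-m<1$. By Lemma A4, a balancing step would increase $\alpha F$ by at least $2-(\alpha-m)>0$. So no step is possible, and $F(n)=\Phi(a)$.

If $m<a$, let $j$ minimize $n_j$. The last expression in (A.7) is nondecreasing in $n_j$, so maximality of $m$ forces $n_j=s_j$. Then $n_j=s_j\ge s_K\ge n_K\ge n_j$, and hence $\min_in_i=s_K$. It follows that $m\ge Ks_K$ and $b(m)=s_K$. Since $\sum_in_i^2\ge Q(m)$ by Lemma A4, we get $F(n)\le\Phi(m)$.

*4. The best total.* Suppose $a\le Ks_K$. Step 3 then forces $m=a$. Also $Kh\ge2h>\alpha$, so $\sum_i\min\{s_i,h\}\ge K\min\{s_K,h\}\ge a$. Thus $m^*=a$, as required, and the last assertion of the theorem is vacuous.

Suppose $a>Ks_K$. Then $h\ge s_K$, and both $m$ and $m^*$ lie between $Ks_K$ and $\min\{a,N\}$. For $Ks_K<k\le\min\{a,N\}$,
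$$\Phi(k)-\Phi(k-1)=\frac{\alpha+s_K+1-2\ell_k}\alpha .$$
This is nonnegative exactly when $\ell_k\le h$, that is, when $k\le\sum_i\min\{s_i,h\}$. So on this range $\Phi$ is nondecreasing up to $m^*$ and strictly decreasing afterwards. This proves $F(n)\le\Phi(m^*)$, as well as the last assertion. □

### A.4. Few observables

**Proof of Proposition 1.** Fix $z$ and an integer $0\le m<\min\{\alpha,N\}$. We optimize $A(p_{S,z})$ over the sets $S\subseteq\mathcal X\setminus\{z\}$ of size $m$. Here $u_x=1$ on $S$ and $u_z=\alpha-m$.

For each $y$, choose a set $w_y$ of the form $\{x\ne z:W_x(y)>\tau_y\}$, possibly with $z$ added. There are at most $2N$ choices for each $y$. Put $n_y=|w_y\cap(S\cup\{z\})|$ and
$$\begin{aligned}\Lambda(S)&=\sum_y\ \sum_{x\in w_y\cap(S\cup\{z\})}\big(u_xW_x(y)-q(y)\big)-(u_z-1)_+\\&=\sum_{x\in S\cup\{z\}}u_x\sum_yW_x(y)\Big(1_{x\in w_y}-\frac{n_y}\alpha\Big)-(u_z-1)_+ .\end{aligned}$$
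By (1), $\Lambda(S)\le A(p_{S,z})$. Equality holds if $\tau_y=q(y)$ and $z$ is added exactly when $u_zW_z(y)>q(y)$. By Lemma 2, capacity is therefore the maximum of $\Lambda(S)$ over $z$, $m$, $(w_y)$ and $S$, and any maximizer gives an optimal prior.

Now also prescribe the vector $(n_y)$, in at most $(N+1)^{|\mathcal Y|}$ ways. Then $\Lambda(S)$ is a constant plus a sum of fixed weights over $x\in S$. We maximize it, subject to the prescribed values of $|S|$ and $(n_y)$, by dynamic programming. Scan the secrets in order, and keep the best weight for each value of the number chosen so far and the partial counts in the sets $w_y$. Each stage has at most $(N+1)^{|\mathcal Y|+1}$ states, which gives the stated running time. □
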